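# Uniform Performance Guarantees for Inventory Projection in Dual-Sourcing and Lost Sales Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Projected Expedited Inventory Position (PEIP) policy places regular orders so that the forecast of the overshoot is the same in every state. We ask how much is lost by insisting on a constant forecast. For all lead times and all i.i.d. demand with finite mean, every policy with an order-up-to rule for the expedited supplier is matched by a PEIP policy whose mean overshoot and expediting rate are both at most $e/(e-1)\approx1.582$ times as large. In the periodic review lost sales system, projection therefore costs at most $e/(e-1)$ times the optimum, where the best known guarantee was 2. Admitting a second explicit policy lowers this factor to 1.436. For dual-sourcing with backlog costs, we obtain the first bounds on the cost ratio of PEIP that depend on neither the demand distribution nor the lead times.

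*Key words:* dual-sourcing; lost sales; projection policies; performance guarantees

## 1. Introduction

A company with a slow, cheap supplier and a fast, expensive one can absorb fluctuations in demand in two ways. It can carry additional stock bought from the slow supplier, or it can expedite. Most dual-sourcing heuristics expedite whenever the expedited inventory position falls below a fixed level. The amount by which the position exceeds that level is the *overshoot*. These heuristics differ in their regular orders, and hence in how much overshoot they need to avoid a given amount of expediting.

The PEIP policy of Moradi et al. (2026) steers the overshoot directly. Each regular order is chosen so that the overshoot, in the period when the order enters the position, has conditional expectation $V$. Moradi et al. prove that the policy is asymptotically optimal for long lead times and for high service, and they report excellent numerical performance. In the first regime PEIP approaches a constant order. In the second, their proof uses the member of the family that never expedites. Neither result says what projection achieves in between.

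There is reason for concern. Overshoot prevents more expediting in some states of the pipeline than in others, so an optimal policy lets its forecast vary with the state. PEIP does not. We ask how much this can cost, and show that the loss is at most a factor $e/(e-1)$.

The paper makes four contributions:

1. Among all policies whose projected overshoot never exceeds $V$, PEIP expedites least on every sample path (Theorem 1).
2. An optimal policy never projects a holding cost above its own total cost-rate (Proposition 1, which is stated with discounting). This is the main technical step.
3. These two facts place PEIP within a factor $e/(e-1)$ of the efficient trade-off between overshoot and expediting (Theorem 2).
4. We derive cost guarantees of $e/(e-1)$ and 1.436 for lost sales systems (Theorem 3), and distribution-free cost guarantees for PEIP in dual-sourcing systems (Theorem 4).

Section 2 discusses related work and Section 3 introduces the model. Section 4 treats the sample path property, Section 5 the trade-off, and Section 6 the cost guarantees. Section 7 concludes.

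## 2. Positioning in the Literature

Optimal dual-sourcing policies depend on the entire pipeline (Whittemore and Saunders 1977). Sheopuri et al. (2010) study policies with an order-up-to rule for the expedited supplier and show that their overshoot evolves like the inventory of a lost sales system.

Projection was introduced for lost sales systems by van Jaarsveld and Arts (2024), whose Projected Inventory Level (PIL) policy targets the inventory just after receipt. They also prove that its cost is convex in the target, a result that our Lemma 1 parallels. The guarantees we know for PIL and PEIP are asymptotic, or bound the gap by quantities that depend on the demand distribution (van Jaarsveld and Arts 2024, Moradi et al. 2025, 2026).

Uniform guarantees are known for other policies. For periodic review lost sales systems, Levi et al. (2008) obtain a factor 2 by cost balancing, under demand assumptions more general than ours. Xin (2026) obtains $7/3$ for capped base-stock policies. These are the best factors listed for that model in the recent review by Hu (2026b). For continuous review with Poisson demand, Hu (2026a) proves a factor $\sqrt2$, and Xin (2022) and Tong and Xu (2026) give asymptotic factors.

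The closest work is Hu (2026b). He shows that in dual-sourcing systems the better of the dual-index and capped base-surge families is within $e/(e-1)$ of optimal. The first family alone has no uniform guarantee, and the second has a tight factor 2. Two of his ideas reappear here. One is to solve a problem at a modified expediting price. The other is to pair a policy with a second one whose cost is at most the optimal cost with its inventory part counted twice. He does not consider projection policies, and his proof compares policies with relaxations, whereas ours rests on a property of the optimal policy itself.

We also use the lattice structure of the lost sales problem (Zipkin 2008), the relaxation that permits negative regular orders (Janakiraman and Seshadri 2017), the conditional Jensen argument of Xin and Goldberg (2018), and an exchange argument in the style of Hollander et al. (1977).

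## 3. Notation and Problem Formulation

We use the model of Moradi et al. (2026). The lead times are $l^e<l^r$, and $l=l^r-l^e$. The holding cost $h$, the backlog cost $p$ and the expediting premium $c^e$ are positive, with $c^e<pl$.

Demands $D_1,D_2,\dots$ are i.i.d. and non-negative with mean $\mu\in(0,\infty)$. We let $D_t$ be the demand that occurs just before the orders $Q^r_t$ and $Q^e_t$ are placed. Write $D[i,j]=D_i+\dots+D_j$, and let $\mathbf D^n$ denote the demand of $n$ periods. Let $\mathcal F_t=\sigma(D_1,\dots,D_t)$, which is trivial for $t\le0$, and let $\mathbb E_t=\mathbb E[\,\cdot\mid\mathcal F_t]$.

The expedited inventory position after ordering satisfies
$$Y_t=Y_{t-1}+Q^r_{t-l}+Q^e_t-D_t.\tag{1}$$
With $G(y)=h\,\mathbb E(y-\mathbf D^{l^e+1})^++p\,\mathbb E(\mathbf D^{l^e+1}-y)^+$, the cost-rate of a policy $u$ is
$$C^u=\limsup_{T\to\infty}\frac1T\sum_{t=1}^T\mathbb E\,[G(Y_t)+c^eQ^e_t].$$
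Let $C^*=\inf_uC^u$. Randomized policies need no separate treatment: replacing their orders by conditional expectations given the demands preserves (1) and does not increase convex costs.

A *supply process* is an integrable solution of (1) with $Y_0=0$, where $Q^r_t$ and $Q^e_t$ are $\mathcal F_t$-measurable and $Q^e_t\ge0$. Its regular orders may be negative. Subtracting a constant $S$ from the positions of a policy with finite cost gives a supply process, once the initial position is absorbed in $Q^r_{1-l}$. A supply process is *non-negative* if $Y_t\ge0$ for all $t$. This is the case when the policy keeps its position at or above $S$, and in particular under an expedited order-up-to level $S$. All five benchmark heuristics of Moradi et al. (2026) are of this kind.

The *plan* of a supply process is its cumulative regular supply $X_t=Q^r[1-l,t-l]$, with $X_0=0$. Thus a plan is any integrable sequence in which $X_t$ is $\mathcal F_{t-l}$-measurable. Under the order-up-to rule, cumulative expediting and overshoot are
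$$L_t=\max_{0\le n\le t}\{D[1,n]-X_n\},\qquad O_t=X_t-D[1,t]+L_t.\tag{2}$$
Both are convex in the sequence $X_n-D[1,n]$. Every non-negative supply process with plan $X$ has $Q^e[1,t]\ge L_t$ and $Y_t\ge O_t$. The demand met from regular supply, $A_t=D[1,t]-L_t$, satisfies
$$A_t=\min\{A_{t-1}+D_t,\,X_t\},\qquad O_t=X_t-A_t,\qquad Q^e_t=A_{t-1}+D_t-A_t.\tag{3}$$

For $\beta\in(0,1)$ and a non-negative process $\xi$, let $\langle\xi\rangle_\beta=(1-\beta)\sum_{t\ge1}\beta^{t-1}\mathbb E\xi_t$. Then $\langle Q^e\rangle_\beta=(1-\beta)\langle L\rangle_\beta$. We will use the Abelian inequality
$$\limsup_{\beta\uparrow1}\,\langle\xi\rangle_\beta\le\limsup_{T\to\infty}\frac1T\sum_{t=1}^T\mathbb E\xi_t.\tag{4}$$

## 4. A Sample Path Property of the PEIP Policy

The PEIP policy $P_V$ with projected overshoot level $V>0$ starts with $X_t=0$ for $t<l$. For $t\ge l$ it chooses $X_t$ so that $\mathbb E_{t-l}O_t=V$. Its regular orders are non-negative (Moradi et al. 2026, Proposition 1).

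**Theorem 1.** *Let $X$ and $X'$ be plans with $X'_t\le X_t$ for $t<l$. Suppose that $\mathbb E_{t-l}O'_t\le V=\mathbb E_{t-l}O_t$ for $t\ge l$, where $V>0$. Then $X'_t\le X_t$ and $L_t\le L'_t$ almost surely for all $t$.*

*Proof of Theorem 1.* Let $t\ge l$ and suppose that $X'_n\le X_n$ for $n<t$. Then $A'_{t-1}\le A_{t-1}$ by (3). The function $\rho(x)=\mathbb E_{t-l}(x-A_{t-1}-D_t)^+$ is non-decreasing, and strictly increasing where it is positive. Since
$$\rho(X'_t)\le\mathbb E_{t-l}O'_t\le V=\rho(X_t),$$
we have $X'_t\le X_t$. The claim about $L$ follows from (2). ∎

**Lemma 1.** *Under $P_V$, the expediting rate $\varepsilon(V)=\lim_t\mathbb EL_t/t$ exists. It is convex and non-increasing in $V$. Every plan with $X_t\le0$ for $t<l$ and $\mathbb E_{t-l}O_t\le V$ for $t\ge l$ has $\langle Q^e\rangle_\beta\ge\varepsilon(V)$.*

*Proof of Lemma 1.* Conditionally on $\mathcal F_n$, compare the plan $(X_{n+t}-A_n)_{t\ge1}$ of $P_V$ with a copy of $P_V$ that starts empty at time $n$. Because $X_{n+t}\ge X_n\ge A_n$, Theorem 1 gives $\mathbb EL_{n+t}\le\mathbb EL_n+\mathbb EL_t$. By subadditivity the limit exists and $\mathbb EL_t\ge t\,\varepsilon(V)$. The last claim now follows from Theorem 1 and $(1-\beta)^2\sum_t t\beta^{t-1}=1$.

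Monotonicity is immediate from Theorem 1. For convexity, take a convex combination of the plans of $P_{V_1}$ and $P_{V_2}$. By (2), its overshoot and cumulative expediting are at most the corresponding combinations, so Theorem 1 applies again. ∎

For a price $\theta>0$, define
$$\Gamma(\theta)=\inf_{V>0}\{V+\theta\,\varepsilon(V)\}.$$
By Lemma 1, we can bound $\Gamma$ by finding a good plan whose projected overshoot is bounded in every state. A bound on its mean overshoot is not enough.

## 5. The Trade-Off Between Overshoot and Expediting

In this section we show that optimal plans have such a bound. We then apply it at every expediting price and integrate.

### 5.1. A Discounted Problem

Fix $\beta\in(0,1)$ and a price $s>0$. The state at time $t$ is $Z_t=(A_t,X_{t+1},\dots,X_{t+l-1})$. Given $Z_0=z=(x_0,\dots,x_{l-1})\in\mathbb R^l$, the system evolves by (3), and $L_t=Q^e[1,t]$. Define
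$$F(z)=\inf\sum_{t\ge1}\beta^{t-1}\mathbb E[O_t+sQ^e_t],\qquad f(z)=\inf\sum_{t\ge l}\beta^{t-l}\mathbb E[O_t+sQ^e_t],$$
where both infima are over $(X_t)_{t\ge l}$. The two problems have the same solutions, because the first $l-1$ periods cannot be influenced. The next lemma is proved in Appendix A.

**Lemma 2.**

1. *$F$ is finite, convex and submodular, and $F(z+\delta\mathbf 1)=F(z)$.*
2. *There is a non-decreasing function $\chi$, with $\chi(z+\delta\mathbf 1)=\chi(z)+\delta$, such that the rule $X_{t+l}=\chi(Z_t)$ is optimal from every state.*
3. *For all $z$, $f(0)\le f(z)\le f(0)+s(l-1)\mu$.*

We call the plan generated by $\chi$ the optimal plan. Each of its entries is a non-decreasing function of the demands, by (3) and induction. The function $\chi$ is 1-Lipschitz in the maximum norm, so $\mathbb E|X_t|$ grows at most linearly and all series below converge absolutely. Put
$$g_\beta(s)=(1-\beta)F(0),\qquad\kappa=1+(1-\beta)s.$$

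### 5.2. The Projected Overshoot of an Optimal Plan

We need two preliminary results. The first says that expediting is more strongly associated with recent demand than with older demand.

**Lemma 3.** *Let $q(d_1,\dots,d_j)$ be a non-decreasing function of the tail sums $d_i+\dots+d_j$, with $q(D_1,\dots,D_j)$ integrable. Let $\psi$ be bounded, measurable and non-decreasing. Then*
$$\mathbb E[\psi(D_1,\dots,D_{j-1})\,q(D_1,\dots,D_j)]\le\mathbb E[\psi(D_2,\dots,D_j)\,q(D_1,\dots,D_j)].$$

*Proof of Lemma 3.* Write $\mathbf d=(D_1,\dots,D_j)$. Let $\mathbf d^{(i)}$ be $\mathbf d$ with entry $i$ deleted, and let $\sigma_i$ exchange entries $i$ and $i+1$. The difference $\Delta_i=\psi(\mathbf d^{(i)})-\psi(\mathbf d^{(i+1)})$ changes sign under $\sigma_i$. By exchangeability,
$$\mathbb E[\Delta_i\,q(\mathbf d)]=\tfrac12\,\mathbb E\big[\Delta_i\,\big(q(\mathbf d)-q(\sigma_i\mathbf d)\big)\big].$$
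The exchange alters only the tail sum that starts at $i+1$. Both factors on the right therefore have the weak sign of $D_{i+1}-D_i$, and the expectation is non-negative. Summing over $i=1,\dots,j-1$ gives the result. ∎

For the rest of this subsection, assume that the demand distribution has no atoms. With $X_0=x_0$, we have $L_t=\max_{0\le n\le t}\{x_0+D[1,n]-X_n\}$. This maximum is almost surely attained at a single index. Indeed, term $n$ is $D_n$ plus an $\mathcal F_{n-1}$-measurable quantity, and all earlier terms are $\mathcal F_{n-1}$-measurable.

For $1\le m\le l-1$, define under the optimal plan from $z$
$$\Pi_m(z)=\kappa\sum_{t\ge m}\beta^{t-m}\,\mathbb P\{L_t=L_{m-1}\}.$$
Up to the factor $\kappa$, this is the discounted time from period $m$ until the next expedited order.

**Lemma 4.** *$\Pi_m$ is non-increasing in $x_0,\dots,x_{m-1}$ and non-decreasing in $x_m,\dots,x_{l-1}$.*

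*Proof of Lemma 4.* The cost of the optimal plan is
$$\sum_{t\ge1}\beta^{t-1}\mathbb E\big[X_t-x_0-D[1,t]+\kappa L_t\big].$$
Add $\delta$ to $X_t$ for all $t\ge m$. Since the maximizer in $L_t$ is unique, dominated convergence shows that the cost is differentiable at $\delta=0$, with derivative
$$\sum_{t\ge m}\beta^{t-1}\big(1-\kappa\,\mathbb P\{L_t>L_{m-1}\}\big)=\beta^{m-1}\big(\Pi_m(z)-s\big).$$

Let $\mathbf v$ be the indicator vector of coordinates $m,\dots,l-1$. The perturbed cost bounds the convex function $\delta\mapsto F(z+\delta\mathbf v)$ from above, with equality at zero. That function therefore has the same derivative at zero. For $\delta>0$,
$$F(z+\delta\mathbf v)-F(z)=F\big(z-\delta(\mathbf 1-\mathbf v)\big)-F(z).$$
By submodularity, the left side is non-increasing in $x_0,\dots,x_{m-1}$ and the right side is non-decreasing in $x_m,\dots,x_{l-1}$. Divide by $\delta$ and let $\delta\downarrow0$. ∎

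**Proposition 1.** *Suppose that demand has no atoms. From every initial state, the optimal plan satisfies*
$$\mathbb E_{t-l}O_t\le\beta^{1-l}g_\beta(s)\qquad\text{for all }t\ge l.$$

*Proof of Proposition 1.* By the Markov property it suffices to treat $t=l$ and an arbitrary state $z$. By translation we may take $x_0=0$. We will show that
$$f(z)\le s\,\mathbb EQ^e_l+\mathbb Ef(Z_1).\tag{5}$$
Since $f(z)=\mathbb EO_l+s\,\mathbb EQ^e_l+\beta\,\mathbb Ef(Z_1)$, inequality (5) gives $\mathbb EO_l\le(1-\beta)f(z)$. The proposition then follows, because part 3 of Lemma 2 yields
$$F(0)=s\mu\sum_{t=1}^{l-1}\beta^{t-1}+\beta^{l-1}f(0)\ge\beta^{l-1}f(z).$$

*Step 1: first-order conditions.* For $t\ge l$,
$$L_t=\max\Big\{L_{l-1},\ \max_{l\le n\le t}\big(D[1,n]-X_n\big)\Big\},\tag{6}$$
and summation by parts gives
$$f(z)+s\,\mathbb EL_{l-1}=\sum_{t\ge l}\beta^{t-l}\,\mathbb E\big[X_t-D[1,t]+\kappa L_t\big].\tag{7}$$
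Define, for $n\ge l$,
$$\pi=\kappa\sum_{t\ge l}\beta^{t-l}\mathbf 1\{L_t=L_{l-1}\},\qquad\lambda_n=\kappa\sum_{t\ge n}\beta^{t-l}\mathbf 1\{L_t=D[1,n]-X_n\}.$$
Perturb only $X_n$, by $\delta$ times the indicator of an event in $\mathcal F_{n-l}$. The right side of (7) is differentiable at $\delta=0$ and minimal there. Hence
$$\mathbb E_{n-l}\lambda_n=\beta^{n-l}.\tag{8}$$

*Step 2: a system that is one period ahead.* Let $D_0$ be an additional independent demand. Run the optimal rule from the same state $z$ on the demands $D_0,D_1,D_2,\dots$, and mark this system with a tilde. Put
$$X'_t=\tilde X_{t+1}-D_0,\qquad L'_t=\tilde L_{t+1}.$$
Then $(X',L')$ satisfies (6), and $X'_n$ depends only on $D_0,\dots,D_{n-l}$. The tilde system has the same law as the original one, so
$$\mathbb Ef(Z_1)+s\,\mathbb EL_l=\sum_{t\ge l}\beta^{t-l}\,\mathbb E\big[X'_t-D[1,t]+\kappa L'_t\big].\tag{9}$$

Bound $L'_t$ from below by the term of its maximum (6) whose index is the maximizer for $L_t$. Subtracting (7) from (9) gives
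$$\mathbb Ef(Z_1)+s\,\mathbb EQ^e_l-f(z)\ \ge\ \mathbb E\big[\pi(L'_{l-1}-L_{l-1})\big]+\sum_{n\ge l}\mathbb E\big[(\beta^{n-l}-\lambda_n)(X'_n-X_n)\big].$$
The last sum vanishes by (8), because $D_0$ is independent of the original system. Moreover, $\pi\ge0$ and $L'_{l-1}=\tilde L_l\ge\tilde L_{l-1}$. Thus (5) follows once we show that
$$\mathbb E[\pi\,Q^e_j]\le\mathbb E[\pi\,\tilde Q^e_j],\qquad j=1,\dots,l-1.\tag{10}$$

*Step 3: exchanging demands.* For these $j$, we have $Q^e_j=q(D_1,\dots,D_j)$ and $\tilde Q^e_j=q(D_0,\dots,D_{j-1})$, where
$$q(d_1,\dots,d_j)=\min_{0\le i<j}\,(d_{i+1}+\dots+d_j-x_j+x_i)^+.$$
This is a non-decreasing function of the tail sums.

By the Markov property, $\mathbb E_j\pi=\Pi_{l-j}(A_j,X_{j+1},\dots,X_{j+l-1})$. Replace $A_j$ by its upper bound $x_j$ and set
$$\psi(D_1,\dots,D_{j-1})=\Pi_{l-j}(x_j,X_{j+1},\dots,X_{j+l-1}).$$
The only random arguments are $X_l,\dots,X_{j+l-1}$. They are non-decreasing functions of $D_1,\dots,D_{j-1}$, and they occupy coordinates $l-j,\dots,l-1$. By Lemma 4, $\psi$ is non-decreasing and $\mathbb E_j\pi\ge\psi(D_1,\dots,D_{j-1})$. Equality holds on $\{Q^e_j>0\}$, where $A_j=x_j$. Lemma 3 now gives
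$$\begin{aligned}
\mathbb E[\pi Q^e_j]&=\mathbb E[\psi(D_1,\dots,D_{j-1})\,q(D_1,\dots,D_j)]\\
&\le\mathbb E[\psi(D_2,\dots,D_j)\,q(D_1,\dots,D_j)]\\
&=\mathbb E[\psi(D_1,\dots,D_{j-1})\,q(D_0,\dots,D_{j-1})]\ \le\ \mathbb E[\pi\tilde Q^e_j].
\end{aligned}$$
This proves (10). ∎

### 5.3. The Uniform Guarantee

We now return to general demand distributions.

**Lemma 5.** *For $\theta>0$ and $0\le a<b$, with $g_\beta(0)=0$,*
$$g_\beta(b\theta)\ \ge\ e^{a-b}g_\beta(a\theta)+\beta^{l-1}(1-e^{a-b})\,\Gamma(\theta).$$

*Proof of Lemma 5.* Suppose first that demand has no atoms. The function $g_\beta(s)=\inf\{\langle O\rangle_\beta+s\langle Q^e\rangle_\beta\}$ is concave, and $0\le g_\beta(s)\le s\mu$. It is therefore Lipschitz. Wherever it is differentiable, $g'_\beta(s)$ equals $\langle Q^e\rangle_\beta$ under the optimal plan.

Proposition 1 and Lemma 1 give $\varepsilon(V)\le g'_\beta(s)$ for every $V>\beta^{1-l}g_\beta(s)$. Hence, for almost every $s$,
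$$g_\beta(s)+\theta g'_\beta(s)\ge\beta^{l-1}\Gamma(\theta).$$
Multiply by $e^{s/\theta}/\theta$ and integrate over $[a\theta,b\theta]$.

For general demand, apply this result to $D^\delta_t=D_t+\delta U_t$, where the $U_t$ are independent and uniform on $[0,1]$. Let $X^\delta$ be the plan of $P_V$ for the perturbed demand. Then
$$X'_t=\mathbb E\big[X^\delta_t-\delta U[1,t]\,\big|\,D_1,D_2,\dots\big]$$
is a plan for the original demand, with $X'_t\le0$ for $t<l$. By (2) and Jensen's inequality, $\mathbb E_{t-l}O'_t\le V$ and $\mathbb EL'_t\le\mathbb EL^\delta_t$. Theorem 1 thus gives $\Gamma\le\Gamma^\delta$.

By Jensen's inequality again, letting plans depend on the past pairs $(D_t,U_t)$ changes neither $g_\beta$ nor $g^\delta_\beta$. For a fixed plan, the perturbation changes $O_t$ and $L_t$ by at most $\delta t$. So $g^\delta_\beta(s)\to g_\beta(s)$ as $\delta\downarrow0$, which completes the proof. ∎

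**Theorem 2.** *For every non-negative supply process and all $\theta,b>0$,*
$$\Gamma(\theta)\le\frac1{1-e^{-b}}\ \limsup_{T\to\infty}\frac1T\sum_{t=1}^T\mathbb E[Y_t+b\theta Q^e_t].\tag{11}$$
*Consequently, suppose that a policy keeps its expedited inventory position at or above a fixed level, with long-run mean overshoot at most $\bar V>0$ and expediting rate at most $\eta$. Then*
$$\varepsilon\Big(\frac{\bar V}{1-e^{-b}}\Big)\le\frac{b\,\eta}{1-e^{-b}}.$$
*In particular, with $b=1$,*
$$\varepsilon\Big(\frac e{e-1}\,\bar V\Big)\le\frac e{e-1}\,\eta.$$

*Proof of Theorem 2.* By part 3 of Lemma 2, $F(0)\le F(z)+s(l-1)\mu$ for every $z$. Every non-negative supply process therefore satisfies
$$g_\beta(s)\le\langle Y+sQ^e\rangle_\beta+(1-\beta)s(l-1)\mu.\tag{12}$$
Combine (12) at $s=b\theta$ with Lemma 5 at $a=0$. Letting $\beta\uparrow1$ and using (4) gives (11).

For the second claim, let $V=\bar V/(1-e^{-b})$, and let $-\gamma\le0$ be a subgradient of the convex function $\varepsilon$ at $V$. If $\gamma>0$, take $\theta=1/\gamma$. Then $\Gamma(\theta)=V+\theta\varepsilon(V)$, and the claim follows from (11). If $\gamma=0$, then $\Gamma(\theta)\ge\theta\varepsilon(V)$ for all $\theta$. Divide (11) by $\theta$ and let $\theta\to\infty$. ∎

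The following example shows that some loss is unavoidable.

**Example 1.** Let $l=2$, and let demand be 0 or 1 with equal probability. With $J_t=X_t-A_{t-1}\ge0$, we have $\mathbb E[O_t+Q^e_t]=\frac12+\mathbb E(J_t-1)^+$. The dual-index policy whose two levels differ by one keeps $J_t\in\{0,1\}$. It has mean overshoot $\frac13$ and expediting rate $\frac16$, and it is average-cost optimal for $s=1$. Whenever it places a regular order, it projects an overshoot of $\frac12$. This equals its cost-rate, so the undiscounted analogue of Proposition 1 holds with equality.

Suppose that $P_{1/3}$ also kept $J_t\le1$ in its steady state, which exists by Lemma 3 of Moradi et al. (2026). Then $\mathbb E_{t-2}J_t=\frac23$, so $J_t=\frac23+\frac12J_{t-1}$ whenever $D_{t-1}=0$. Three zero demands would give $J_t\ge\frac76$, a contradiction. Hence $\varepsilon(\frac13)>\frac16$.

## 6. Guarantees for the Cost-Rate

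### 6.1. Smoothing Policies

We use one auxiliary family of policies. Fix $x,\varphi\ge0$. Let $R_{k,t}$ be the stock that would remain at time $t$ had the system started $k$ periods earlier with $x$ units and received $\varphi$ per period:
$$R_{0,t}=x,\qquad R_{k,t}=(R_{k-1,t-1}+\varphi-D_t)^+.$$
Demands before period 1 are simulated. The *smoothing policy* uses the order-up-to rule for expediting and places the regular orders
$$Q^r_t=\varphi+(x-R_{l,t})/l.$$
These orders are non-negative because $R_{l,t}\le x+l\varphi$. The next lemma is proved in Appendix B. Its first part is an analogue of the bound of Hu (2026b) for capped base-surge policies.

**Lemma 6.** *Let a supply process have finite $H=\langle Y^+\rangle_\beta$, $B=\langle Y^-\rangle_\beta$ and $\eta=\langle Q^e\rangle_\beta$, and put $\omega=1+l(1-\beta)$.*

1. *If $B=0$, some smoothing policy has mean overshoot at most $2\omega H$ and expediting rate at most $\eta$.*
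2. *In general, some smoothing policy has mean overshoot at most $\omega(6H+8B)$ and expediting rate at most $\eta+\omega B/l$.*

### 6.2. Lost Sales Systems

Equations (3) describe the lost sales system with lead time $l-1$. There, $O_t$ is the inventory at the end of period $t$ and $Q^e_t$ is the lost demand. Let $c>0$ be the penalty per lost sale, and let $C^{\mathcal L*}$ be the optimal cost-rate. The policy $P_V$ projects the inventory at the end of the period of arrival. The PIL policy projects the inventory at the start of that period.

**Theorem 3.** *For every lead time, all $h,c>0$, and all i.i.d. demand with finite mean:*

1. *The infimum of the cost-rates of the policies $P_V$ is at most $\frac e{e-1}\,C^{\mathcal L*}$.*
2. *The infimum over the policies $P_V$ and the smoothing policies is at most $\frac{2\sqrt e}{2\sqrt e-1}\,C^{\mathcal L*}\le1.436\,C^{\mathcal L*}$.*
3. *The infimum over PIL policies is at most $(1-e^{-c/(c+h)})^{-1}\,C^{\mathcal L*}$.*

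*Proof of Theorem 3.* Let $\theta=c/h$. The policy $P_V$ has cost-rate $hV+c\,\varepsilon(V)$, so part 1 is (11) with $b=1$.

For part 2, write the infimum as $hK$, so that $K\le\Gamma(\theta)$. Part 1 of Lemma 6, applied to the optimal plan at price $\theta/2$, gives $K\le2\omega\,g_\beta(\theta/2)$. Lemma 5 with $a=\frac12$ and $b=1$ then yields
$$g_\beta(\theta)\ge K\Big(\frac{e^{-1/2}}{2\omega}+\beta^{l-1}(1-e^{-1/2})\Big).$$
Let $\beta\uparrow1$. By (12) and (4), $C^{\mathcal L*}\ge hK(1-\frac12e^{-1/2})$.

For part 3, the PIL policy with level $V+\mu$ sets $X_t=V+\mu+\mathbb E_{t-l}A_{t-1}$, using non-negative orders (van Jaarsveld and Arts 2024, Lemma 1). Let $X'$ be the plan of $P_V$. Since $X'_t-A'_{t-1}\le O'_t+D_t$, we have $X'_t\le V+\mu+\mathbb E_{t-l}A'_{t-1}$. Induction gives $X'_t\le X_t$, so PIL loses no more demand than $P_V$.

Under PIL, $\mathbb EO_t=V+\mathbb EQ^e_t$ for $t\ge l$. Its cost-rate is thus at most $hV+(c+h)\varepsilon(V)$. Apply (11) with $\theta=(c+h)/h$ and $b=c/(c+h)$. ∎

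The factor for PIL is below 2 whenever $c\ge2.26\,h$.

### 6.3. Dual-Sourcing Systems

Let $C^{P*}$ be the infimum of the cost-rates of PEIP policies. Let $G^*=\min_yG(y)$, which is the optimal cost-rate when expediting is free. Clearly $G^*\le C^*$.

**Theorem 4.** *For all lead times and all i.i.d. demand with finite mean:*

1. *If a policy $u$ keeps its expedited inventory position at or above $S\ge(l^e+1)\mu$, then the infimum over PEIP policies with expedited order-up-to level $S$ is at most*
$$\tfrac e{e-1}\,C^u+(h+p)\,\mathbb E(\mathbf D^{l^e+1}-S)^+.$$
2. *If $c^e+h(l-1)\le p$, then $C^{P*}\le G^*+\frac e{e-1}\,C^*$.*
3. *In all cases,*
$$C^{P*}\le G^*+\frac{\max\{6,\ 2+8h/p\}}{1-e^{-2}}\,C^*.$$
*In particular, $C^{P*}\le8\,C^*$ whenever $p\ge2h$.*

*Proof of Theorem 4.* Let $\theta=c^e/h$ and $\bar d=(l^e+1)\mu$. For $o\ge0$ we have $G(S+o)\le G(S)+ho$. The infimum over PEIP policies with level $S$ is therefore at most $G(S)+h\Gamma(\theta)$. We also have
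$$G(y)=h(y-\bar d)+(h+p)\,\mathbb E(\mathbf D^{l^e+1}-y)^+\ \ge\ h(y-\bar d)^++p(y-\bar d)^-.\tag{13}$$

For part 1, apply (11) with $b=1$ to the positions of $u$ minus $S$. By (13), $h\Gamma(\theta)\le\frac e{e-1}\,(C^u-h(S-\bar d))$. Adding $G(S)$ gives the claim.

For parts 2 and 3, choose $S$ to minimize $G$. Let $u$ be any policy with finite cost, and let $Y$ now denote its position minus $\bar d$. By (13), the long-run average of $\mathbb E[hY_t^++pY_t^-+c^eQ^e_t]$ is at most $C^u$.

For part 2, add $Y^-_t$ to $Q^e_t$ and subtract it from $Q^r_t$. This gives a non-negative supply process with positions $Y_t^++\sum_{j=1}^{l-1}Y^-_{t-j}$, where $Y_t=0$ for $t\le0$. Each unit of $Y^-_t$ now costs $c^e+h(l-1)\le p$. Hence (11) gives $h\Gamma(\theta)\le\frac e{e-1}C^u$.

For part 3, apply (11) with $b=2$ to the smoothing policy in part 2 of Lemma 6. Using $c^e<pl$,
$$(1-e^{-2})\,h\Gamma(\theta)\le\omega\big(6hH+(8h+2p)B+2c^e\eta\big)\le\omega\max\{6,\,2+8h/p\}\,(hH+pB+c^e\eta).$$
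Let $\beta\uparrow1$ and use (4). Finally, $1+6/(1-e^{-2})<8$. ∎

Part 1 covers a company that must meet a non-stockout probability in every period, because that requirement is a floor on the expedited inventory position. The additive term vanishes as the required probability approaches one.

## 7. Concluding Remarks

We have shown that a constant projection target loses at most a factor $e/(e-1)$ in the trade-off between overshoot and expediting. An optimal policy keeps its projected holding cost below its cost-rate, and PEIP expedites least among all policies that respect such a cap. For periodic review lost sales systems with i.i.d. demand, this improves the best guarantee known to us from 2 to $e/(e-1)$ with a one-parameter policy, and to 1.436 with two families.

Two questions remain open. First, Example 1 shows that the best factor in Theorem 2 exceeds one, but we do not know whether it equals $e/(e-1)$. Second, the factor in part 3 of Theorem 4 is much larger than the one Hu (2026b) obtains for other dual-sourcing policies, and it grows as $p/h\to0$. Our argument uses only the mean of the overshoot. A sharper guarantee under backlog costs will probably require control of its distribution.

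## References

Esary JD, Proschan F, Walkup DW (1967) Association of random variables, with applications. *Ann. Math. Statist.* 38(5):1466–1474.

Hollander M, Proschan F, Sethuraman J (1977) Functions decreasing in transposition and their applications in ranking problems. *Ann. Statist.* 5(4):722–733.

Hu M (2026a) A tight $\sqrt2$ guarantee for base stock and a 1.6 guarantee for $(r,Q)$ policies in continuous-review lost-sales inventory systems. arXiv:2610.34576.

Hu M (2026b) An $e/(e-1)$ guarantee for capped base-surge or dual-index policies in periodic-review dual-sourcing. arXiv:2612.43377.

Janakiraman G, Seshadri S (2017) Dual sourcing inventory systems: On optimal policies and the value of costless returns. *Production Oper. Management* 26(2):203–210.

Levi R, Janakiraman G, Nagarajan M (2008) A 2-approximation algorithm for stochastic inventory control models with lost sales. *Math. Oper. Res.* 33(2):351–374.

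Moradi P, Arts J, Drent M (2025) A uniform bound for projection and constant order policies in the lost-sales inventory system. arXiv:2504.10132.

Moradi P, Drent M, Arts J, Drent C (2026) Asymptotic optimality of inventory projection in dual-sourcing systems. arXiv:2207.12182, first version 2022.

Sheopuri A, Janakiraman G, Seshadri S (2010) New policies for the stochastic inventory control problem with two supply sources. *Oper. Res.* 58(3):734–745.

Tong W, Xu Y (2026) Improved asymptotic approximation guarantees for continuous-review lost-sales and dual-sourcing inventory models. arXiv:2611.24889.

Topkis DM (1978) Minimizing a submodular function on a lattice. *Oper. Res.* 26(2):305–321.

van Jaarsveld W, Arts J (2024) Projected inventory-level policies for lost sales inventory systems: Asymptotic optimality in two regimes. *Oper. Res.* 72(5):1790–1805.

Whittemore AS, Saunders SC (1977) Optimal inventory under stochastic demand with two supply options. *SIAM J. Appl. Math.* 32(2):293–305.

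Xin L (2022) 1.79-approximation algorithms for continuous review single-sourcing lost-sales and dual-sourcing inventory models. *Oper. Res.* 70(1):111–128.

Xin L (2026) Preprint on a $7/3$ guarantee for capped base-stock policies, as cited in Hu (2026b).

Xin L, Goldberg DA (2018) Asymptotic optimality of tailored base-surge policies in dual-sourcing inventory systems. *Management Sci.* 64(1):437–452.

Zipkin P (2008) On the structure of lost-sales inventory models. *Oper. Res.* 56(4):937–944.

## Appendix A. Proof of Lemma 2

Allow $A$ to be any adapted integrable process with $A_0=x_0$ and
$$A_t\le A_{t-1}+D_t,\qquad A_t\le X_t,$$
and define $O_t$ and $Q^e_t$ as in (3). Summation by parts writes the cost as
$$\sum_{t\ge1}\beta^{t-1}\,\mathbb E\big[(X_t-A_t)+s(1-\beta)(x_0+D[1,t]-A_t)\big].$$
The terms are non-negative and decreasing in $A_t$. The largest feasible $A$, which is the one in (3), is therefore best. So the relaxation does not change $F$. In the same way, relaxing the periods $t\ge l$ does not change $f$.

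*Part 1.* Let $\Phi(z,x_l)$ be the optimal cost when $X_l=x_l$ is also prescribed. It is finite, as is seen by taking $X_t=\min_{j\le l}x_j$ for $t>l$. The cost is affine in $(X,A)$. The constraints are preserved by convex combinations, pointwise maxima and pointwise minima. Adding the same constant to $X$ and $A$ preserves both the constraints and the cost. Hence $F$ and $\Phi$ are convex, submodular and translation invariant.

*Part 2.* The expected cost of period $l$ tends to infinity as $|x_l|\to\infty$, so $\Phi(z,\cdot)$ has a smallest minimizer $\chi(z)$. The smallest minimizer of a submodular function over one coordinate is non-decreasing in the other coordinates (Topkis 1978). Translation invariance gives $\chi(z+\delta\mathbf 1)=\chi(z)+\delta$. Conditioning on $D_1$ shows that
$$F(z)=\Phi(z,\chi(z))\ge\mathbb E[O_1+sQ^e_1+\beta F(Z_1)].$$
Iterating this inequality and using $F\ge0$ shows that the rule $\chi$ costs at most $F(z)$.

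*Part 3.* The problem defining $f$ depends on $z$ only through $A_{l-1}=\min_{j<l}\{x_j+D[j+1,l-1]\}$, and $A_{l-1}=0$ when $z=0$. Take a feasible solution and integrate out $D_1,\dots,D_{l-1}$. For periods $t\ge l$, the result is feasible and has the same cost, and its $A_{l-1}$ is constant. By translation, $f(z)\ge f(0)$.

Now let $\underline x=\min_jx_j$, so that $\underline x\le A_{l-1}\le\underline x+D[1,l-1]$. From period $l$ on, use the optimal pair $(X,A)$ for the state $\underline x\mathbf 1$. It is feasible from $z$. Its cost increases only through $Q^e_l$, by $s\,\mathbb E[A_{l-1}-\underline x]\le s(l-1)\mu$. ∎

## Appendix B. Proof of Lemma 6

Extend the demands to a two-sided i.i.d. sequence. If $\eta\ge\mu$, the smoothing policy with $x=\varphi=0$ proves both parts. Otherwise, put $\varphi=\mu-\eta$ and $m_k(x)=\mathbb ER_{k,t}$.

### B.1. Performance of a smoothing policy

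The stationary process
$$Y^\circ_t=\frac1l\Big(\sum_{k=1}^lR_{k,t}+\sum_{j=1}^{l-1}R_{l,t-j}\Big)$$
is non-negative. Summing $R_{k,t}\ge R_{k-1,t-1}+\varphi-D_t$ over $k$ gives
$$Y^\circ_t\ge Y^\circ_{t-1}+\varphi+(x-R_{l,t-l})/l-D_t.$$
By induction, the smoothing policy started empty has $O_t\le Y^\circ_t$. Its mean overshoot is thus bounded, and flow balance determines its expediting rate:
$$\mathbb EO_t\le2\max_{1\le k\le l}m_k(x),\qquad\lim_{t\to\infty}\frac{\mathbb EL_t}t=\eta+\frac{m_l(x)-x}l.\tag{14}$$

### B.2. A stationary version of the supply process

Let $N_t=Q^r_{t-l}$. For each of $\xi=Y,N,Q^e$, regard $\xi_k$ as a function of $k$ demands and define
$$\bar\xi_t=(1-\beta)\sum_{k\ge1}\beta^{k-1}\,\xi_k(D_{t-k+1},\dots,D_t).$$
These series converge in $L^1$, by (1) and the assumptions. They satisfy $\bar Y_t=\beta\bar Y_{t-1}+\bar N_t+\bar Q^e_t-D_t$. Put
$$\hat Y_t=\bar Y_t+(1-\beta)\sum_{j=1}^{l-1}\bar Y_{t-j},\qquad\hat N_t=\bar N_t-(1-\beta)\bar Y_{t-l}.$$
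Then $\hat Y_t=\hat Y_{t-1}+\hat N_t+\bar Q^e_t-D_t$, and $\hat N_t$ depends only on demands up to period $t-l$. By stationarity, $\mathbb E\hat N_t=\varphi$. Also,
$$\hat H:=\mathbb E\hat Y_t^+\le\omega H,\qquad\hat B:=\mathbb E\hat Y_t^-\le\omega B.$$

For $0\le k\le l$, let $y_k=\mathbb E[\hat Y_k\mid D_1,\dots,D_k]$. Then
$$y_0=\hat H-\hat B,\qquad y_k\ge y_{k-1}+\varphi-D_k,\qquad\mathbb Ey_k^+\le\hat H,\qquad\mathbb Ey_k^-\le\hat B.\tag{15}$$

### B.3. Choice of the starting level

If $B=0$, take $x=y_0=\hat H$. All $y_k$ are non-negative, so (15) gives $R_{k,k}\le y_k$ and $m_k(x)\le x$. Part 1 follows from (14).

For part 2, put
$$W_k=k\varphi-D[1,k],\qquad M_k=\max_{0\le j\le k}(W_k-W_j),\qquad M=\mathbb EM_l.$$
Then $R_{k,k}=\max\{M_k,\,x+W_k\}$, and $\mathbb EM_k\le M$ for $k\le l$.

We first bound $M$ by the argument of Ottaviani's inequality. For $r\ge0$, decompose $\{M_l>r\}$ according to the largest $j$ with $W_l-W_j>r$. Each of these events depends only on $D_{j+1},\dots,D_l$, and so is independent of $y_j$. By (15), $y_l\ge y_j+W_l-W_j$ and $\mathbb P\{y_j\ge-2\hat B\}\ge\frac12$. Therefore
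$$\mathbb P\{y_l+2\hat B>r\}\ge\tfrac12\,\mathbb P\{M_l>r\}.$$
Integrating over $r$ gives $M\le2\hat H+4\hat B$.

Now take $x=(y_0+M)^+$. We claim that $m_k(x)\le M+\hat H$ for $k\le l$. This is clear if $x=0$. Otherwise, the event $E=\{M_k-W_k>x\}$ is increasing in the demands, while $M_k$ is decreasing in them. An increasing and a decreasing function of independent random variables have non-positive covariance (Esary et al. 1967). Hence
$$m_k(x)=\mathbb E\big[M_k\mathbf 1_E+(x+W_k)\mathbf 1_{E^c}\big]\le M+\mathbb E\big[(y_0+W_k)\mathbf 1_{E^c}\big]\le M+\mathbb Ey_k^+\le M+\hat H.$$
It follows that $2\max_km_k(x)\le6\hat H+8\hat B$ and $m_l(x)-x\le\hat H-y_0=\hat B$. Part 2 follows from (14). ∎
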